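# Dynamic Pricing with Multiple Products and Constrained Prices: Almost Sure Lower Envelopes of the Regret

Claude

*Autonomous unpublished manuscript*

A seller of $n$ products learns the parameters of a generalized linear demand model while keeping the prices in a compact convex set. We ask how small the accumulated revenue loss $R_T$ can become at a fixed parameter, in particular when price constraints are binding.

Suppose that the admissible prices form a polytope, and that demand has bounded variance and a smooth likelihood. Consider the parameters whose optimal price lies in the relative interior of a face of dimension $m\ge1$, and let $\varphi(T)$ decrease to zero. If $\sum_T\varphi(T)^m/(T\log(1/\varphi(T)))$ converges, then every policy has $R_T/(\varphi(T)\sqrt T)\to\infty$ almost surely, at almost every such parameter. If the series diverges, one policy makes the lower limit of this ratio zero almost surely, at almost every such parameter. For policies whose expected regret is $O(\sqrt T)$ uniformly near each regular parameter, the deciding series is $\sum_T\varphi(T)^{m+1}/T$. The first lower bound extends to expected regret and to all compact convex price sets, with $m$ the rank of the derivative of the optimal price. This answers, for almost every parameter, a question of den Boer (2014).

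*Keywords:* dynamic pricing; price constraints; regret lower bounds; integral tests

## 1. Introduction

Firms that learn demand by changing prices usually do so under restrictions: price ceilings, minimum margins, or a required ordering of the products. With several products, the best admissible price vector often satisfies some of these restrictions with equality and is free to move in the remaining directions. It is natural to ask how the unavoidable cost of learning depends on this freedom.

Den Boer [3] studies multi-product pricing with generalized linear demand, building on the single-product policy of den Boer and Zwart [4]. For each fixed parameter with an interior optimal price, he obtains expected regret $O(T^{2/3})$ for general link functions and $O(\sqrt{T\log T})$ for canonical ones. When a constraint binds and the optimal price still varies with the parameter, his bounds are $O(T^{5/6})$ and $O(T^{3/4+\delta})$. In [3, §5.8] he asks for lower bounds, valid for all policies, when constraints bind.

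For interior optima, worst-case lower bounds of order $\sqrt T$ are due to Broder and Rusmevichientong [1] and, including several products with linear demand, to Keskin and Zeevi [8]. In such bounds the unfavorable parameter may change with $T$. The result closest to ours is by Kleinberg and Leighton [9]. For one product and a one-parameter family of demand curves, they show that at almost every curve the expected regret is not $o(\sqrt T)$. Dai et al. [2] prove related bounds for nonparametric pricing with menus. These bounds hold at infinitely many horizons and leave open what happens in between. We know of no earlier bound of order $T^{1/2-o(1)}$, for arbitrary pricing policies, that holds at a fixed parameter for all large horizons.

We prove such a bound along sample paths. It depends on the constraints only through the number $m$ of directions in which the optimal price responds to the parameter. For linear constraints, $m$ is almost everywhere the dimension of the face containing the optimal price, and our bound is exact. For example, suppose that demand is normal, Poisson or Bernoulli and that $m\ge1$. At almost every parameter, the loss of any policy almost surely ends up above

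$$\frac{\sqrt T}{\big(\log T\,(\log\log\log T)^{b}\big)^{1/m}}\tag{1}$$

if $b>1$. For $b=1$, a suitable policy almost surely falls below (1) infinitely often. Note that (1) has no factor $\log\log T$. For policies with a locally uniform $O(\sqrt T)$ guarantee, the same two statements hold with (1) replaced by

$$\frac{\sqrt T}{\big(\log T\,(\log\log T)^{b}\big)^{1/(m+1)}}.\tag{2}$$

We also show that, up to null sets and for any compact convex price set, expected regret $o(\sqrt T)$ is attainable exactly where $m=0$. No concavity of the revenue function is assumed.

Several ingredients are borrowed. Changes of the demand function that are invisible at one price are central to [1, 7, 8, 9]. Our policies modify the cycles of exploration and exploitation in [1] and in Rusmevichientong and Tsitsiklis [13]. Lower bounds outside a null set of parameters go back to Le Cam [10] and Rissanen [12]; see Vovk [16]. Integral tests for lower envelopes are classical for random walks (Dvoretzky and Erdős [5]). The main new step is a maximal inequality, Lemma 3. It shows that a whole range of horizons gives a policy, up to a constant factor, only one chance of an unusually small loss.

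Section 2 contains the model and §3 the policies. The regret bounds are stated in §4 and discussed in §5. Proofs are in §6.

## 2. Model, assumptions, and the rank of the optimal price

**2.1. Model and notation.** The set $\mathcal P\subset(0,\infty)^n$ of admissible prices is compact and convex, with nonempty interior. For $q\in\mathcal P$ write $\mathbf q=(1,q_1,\dots,q_n)^\top$. The unknown parameter $\beta$ is an $n\times(n+1)$ matrix in an open ball $\Theta\subset\mathbb R^N$, where $N=n(n+1)$.

In period $t$ the seller chooses $p_t\in\mathcal P$ and observes demands $d_{1t},\dots,d_{nt}$. Given the past, these are independent, with laws determined by $\beta$ and $p_t$, and $d_{kt}$ has mean $h_k((\beta\mathbf p_t)_k)$. The known link function $h_k$ is $C^3$, with positive derivative, on a neighborhood of the interval $I_k=\{(\beta\mathbf q)_k:\beta\in\bar\Theta,\ q\in\mathcal P\}$. A policy chooses $p_t$ as a measurable function of earlier demands and an independent random seed.

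Put

$$r(q,\beta)=\sum_{k=1}^nq_kh_k((\beta\mathbf q)_k),\qquad r^*(\beta)=\max_{q\in\mathcal P}r(q,\beta),\qquad \Delta(q,\beta)=r^*(\beta)-r(q,\beta).$$

Let $p(\beta)$ be a Borel selection of maximizers on $\bar\Theta$, extended to $\mathbb R^N$ by projection onto $\bar\Theta$. The *loss* is

$$R_T=\sum_{t=1}^T\Delta(p_t,\beta).$$

Its expectation $E_\beta R_T$ is the regret studied in [3].

We write $|\cdot|$ for the Euclidean norm of vectors and matrices. "Almost every $\beta$" refers to Lebesgue measure, and "a.s." to $P_\beta$. The positive constants $c,C$ may change from line to line.

**2.2. Assumptions on the demand distribution.** Our policies need only the following.

**(A)** The variances of the demands are bounded uniformly in $\beta\in\Theta$ and in the price.

A lower bound needs more, since a finite sample from an irregular family may reveal the mean exactly.

**(B)** The demand $d_{kt}$ has a jointly measurable density $f_k(d;z)$, with $z=(\beta\mathbf p_t)_k$, with respect to a fixed $\sigma$-finite measure. The density $f_1$ is positive and $C^2$ in $z$. There is a function $w\ge1$ with

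$$\partial_z^2\log f_1(d;z)\ge-w(d)\quad(z\in I_1),\qquad\sup_{z\in I_1}E_z[w(d)^2]<\infty .$$

Both assumptions hold for normal, Poisson and Bernoulli demand with variances bounded away from zero, whether or not the links are canonical. One can take $w(d)=C(1+d^2)$.

**2.3. The rank of the optimal price.** Call $\beta\in\Theta$ *regular of rank $m$* if, on a neighborhood of $\beta$, the maximizer is unique and $p(\cdot)$ is $C^1$ with derivative of constant rank $m$.

**Proposition 1.** *(i) There is a set $\Theta_0\subset\Theta$ of full measure, containing all regular parameters, at whose points the maximizer is unique and $p(\cdot)$ is differentiable.*

*(ii) If $\mathcal P$ is a polytope, then almost every $\beta$ is regular, with rank equal to the dimension of the face that contains $p(\beta)$ in its relative interior.*

For $\beta\in\Theta_0$ we define $m(\beta)=\operatorname{rank}Dp(\beta)$. Part (ii) is a genericity statement in the spirit of Spingarn and Rockafellar [14]. The standing assumption of [3], a unique interior maximizer with negative definite Hessian, makes a parameter regular of rank $n$.

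For $q\in\mathcal P$ and $u\in\mathbb R^n$, let $\Gamma_qu$ be the matrix with first row $(-u^\top q,\ u^\top)$ and all other rows zero. With $e_1$ the first unit vector,

$$(\Gamma_qu)\mathbf q'=u^\top(q'-q)\,e_1,\qquad|\Gamma_qu|\le C|u|,\qquad|\Gamma_qu-\Gamma_{q'}u|\le|q-q'||u|.\tag{3}$$

Adding $\Gamma_qu$ to $\beta$ thus has no effect on demand at price $q$.

Call $Z\subset\Theta$ an *$m$-patch* if it has positive distance from $\partial\Theta$, and there are a constant $K$ and an $m$-dimensional subspace $U\subset\mathbb R^n$ such that, for all $\beta,\beta'\in Z$, $q\in\mathcal P$ and $u\in U$,

$$|q-p(\beta)|^2\le K\Delta(q,\beta),\tag{4}$$

$$|u|\le K\big(|p(\beta')-p(\beta)|+|\beta'-\beta-\Gamma_{p(\beta)}u|\big).\tag{5}$$

**Lemma 1.** *Let $m\ge1$.*

*(i) $\Delta(p(\beta'),\beta)\le C|p(\beta')-p(\beta)||\beta'-\beta|$ for all $\beta\in\Theta$ and $\beta'\in\mathbb R^N$.*

*(ii) The set $\{\beta\in\Theta_0:m(\beta)=m\}$ is a countable union of $m$-patches.*

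*(iii) A regular parameter of rank $m$ has arbitrarily small neighborhoods $V$ with the following properties. The set $V$ is an $m$-patch. There are a bi-Lipschitz map $(x,y)$ from $V$ onto a product $X\times Y$ of open cubes in $\mathbb R^m\times\mathbb R^{N-m}$, and a Lipschitz map $\pi:\mathbb R^m\to\mathcal P$, such that for $\beta\in V$ and $x'\in\mathbb R^m$,*

$$p(\beta)=\pi(x(\beta)),\qquad\Delta(\pi(x'),\beta)\le C|x'-x(\beta)|^2.\tag{6}$$

## 3. Pricing policy with pauses

Fix $n+1$ affinely independent test prices in $\mathcal P$. A *survey of size $\ell$* charges each test price $q$ for $\ell$ periods. It estimates $(\beta\mathbf q)_k$ by truncating the average demand for product $k$ to $h_k(I_k)$ and applying $h_k^{-1}$. It then solves the resulting linear equations for $\hat\beta$. All these operations are Lipschitz, so under (A),

$$E_\beta|\hat\beta-\beta|^2\le C/\ell.\tag{7}$$

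A *$\nu$-fold survey* takes the entrywise median of $\nu$ surveys, as in Nemirovsky and Yudin [11]. An entry of the median is inaccurate only if that entry is inaccurate in at least $\nu/2$ surveys. By (7) and Chebyshev's inequality,

$$P_\beta(|\hat\beta-\beta|>a)\le C_\nu(\ell a^2)^{-\nu/2}\qquad(a>0).\tag{8}$$

*Epoch $i$* consists of the periods $2^i<t\le2^{i+1}$.

> **Pricing policy with pauses**
>
> *Initialization.* Choose $i_0$ such that $(n+1)\lceil2^{i/2}\rceil<2^i$ for $i\ge i_0$, and charge any admissible price until epoch $i_0$. Choose a schedule, possibly random, of disjoint *pauses*. A pause of length $l$ at $i\ge i_0$ consists of the epochs $i,\dots,i+l-1$.
>
> *Updating.* Update at the start of each epoch $i\ge i_0$ that lies in no pause or is the first epoch of a pause. To update, obtain $\hat\beta_i$ from a survey of size $\lceil2^{i/2}\rceil$, draw an independent standard normal $\zeta_i\in\mathbb R^N$, and set $q^{(i)}=p(\hat\beta_i+2^{-i/4}\zeta_i)$.
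>
> *Pricing.* Outside surveys, charge the price set at the latest update.

**Proposition 2.** *Assume (A). The following bounds hold conditionally on everything that precedes an update in epoch $i$, with constants depending on $\beta$.*

*(i) If $\beta\in\Theta_0$, then $E_\beta\Delta(q^{(i)},\beta)\le C2^{-i/2}$. The constant can be chosen uniformly near each regular parameter.*

*(ii) If $\beta$ is regular of rank $m\ge1$, then $P_\beta\big(\Delta(q^{(i)},\beta)\le C\theta^22^{-i/2}\big)\ge c\theta^m$ for all $\theta\in(0,1]$.*

By (i), the policy without pauses has $E_\beta R_T=O(\sqrt T)$ at every $\beta\in\Theta_0$. This rate is to be expected from [1, 13] and from work on generalized linear bandits [6]. The question is how far below it one can go.

## 4. Bounds on the regret

Throughout, $1\le m\le n$, and $\varphi:\mathbb N\to(0,\frac12]$ is nonincreasing and tends to zero.

**4.1. Arbitrary policies.** Consider the series

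$$\sum_{T=1}^\infty\frac{\varphi(T)^m}{T\log(1/\varphi(T))}.\tag{9}$$

**Theorem 1.** *(i) Assume (B), and suppose that (9) converges. For every policy and almost every $\beta$ with $m(\beta)=m$,*

$$\lim_{T\to\infty}\frac{R_T}{\varphi(T)\sqrt T}=\infty\quad\text{a.s.}\tag{10}$$

*(ii) Assume (A), and suppose that (9) diverges. There is a policy with pauses such that, for every regular $\beta$ of rank $m$,*

$$\liminf_{T\to\infty}\frac{R_T}{\varphi(T)\sqrt T}=0\quad\text{a.s.}\tag{11}$$

For polytopes the two parts cover the same parameters up to a null set, by Proposition 1(ii). When $\varphi(T)\sqrt T$ equals (1), the terms of (9) are of order $1/(T\log T\log\log T\,(\log\log\log T)^b)$. The series then converges exactly when $b>1$.

**4.2. Rate-optimal policies.** Call a policy *rate-optimal* if every regular parameter has a neighborhood $V$ with $\sup_{\beta\in V}E_\beta R_T=O(\sqrt T)$. For these policies the relevant series is

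$$\sum_{T=1}^\infty\frac{\varphi(T)^{m+1}}{T}.\tag{12}$$

**Theorem 2.** *(i) Assume (B), and suppose that (12) converges. Every rate-optimal policy satisfies (10) at almost every regular $\beta$ of rank $m$.*

*(ii) Assume (A), and suppose that (12) diverges. Some rate-optimal policy with pauses satisfies (11) at every regular $\beta$ of rank $m$.*

**4.3. Expected regret.** The exponent $1/m$ in (1) is also the right one for expected regret, and rank zero is the only escape from order $\sqrt T$.

**Theorem 3.** *(i) Assume (B). For every policy and almost every $\beta$ with $m(\beta)=m$,*

$$\limsup_{T\to\infty}\frac{E_\beta R_T}{\sqrt T}>0,\qquad\lim_{T\to\infty}\frac{(\log T)^{1/m+\eta}E_\beta R_T}{\sqrt T}=\infty\quad\text{for all }\eta>0.$$

*(ii) Assume (A). Let $V$ be as in Lemma 1(iii), and let $\eta>0$. There is a policy, depending on $V$ and $\eta$, such that for almost every $\beta\in V$,*

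$$\liminf_{T\to\infty}\frac{(\log T)^{1/m-\eta}E_\beta R_T}{\sqrt T}=0.$$

*(iii) Assume (A). There is a policy with $E_\beta R_T=o(\sqrt T)$ for almost every $\beta$ with $m(\beta)=0$.*

In particular, the upper limit in (i), which is the form of the bound in [9], cannot be replaced by a lower limit.

**4.4. Auxiliary results.** Assume (B), and fix a policy and an $m$-patch $Z$. Let $\mathcal F_T$ be generated by the seed and the demands up to period $T$. Let $\mathbb Q(d\beta,d\omega)=d\beta\,P_\beta(d\omega)$, a finite measure on pairs of a parameter in $\Theta$ and a sample path. The average price and the weighted price dispersion,

$$\bar p_T=\frac1T\sum_{t\le T}p_t,\qquad J_T=\sum_{t\le T}w(d_{1t})|p_t-\bar p_T|^2,$$

are $\mathcal F_T$-measurable. Put

$$Z(q,s)=\{\beta':\ |\beta'-\beta|<s\text{ and }|p(\beta)-q|<s\text{ for some }\beta\in Z\}.$$

The condition $\beta'\in Z(q,s)$ is open in $(\beta',q)$, so the events below are measurable.

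The first lemma says that little dispersion prevents the data from locating the optimal price.

**Lemma 2.** *There are $\rho_0\in(0,1]$ and $C_0$ with the following property. Let $0<s\le\rho\le\rho_0$, and let $B\in\mathcal F_T$ satisfy $B\subset\{J_T\le\rho^{-2}\}$. Let $\Lambda=-\Lambda$ be a set of points of $U$ with norms at most $\rho$ and mutual distances at least $7Ks$. Then*

$$\#\Lambda\cdot\mathbb Q\big(B,\ \beta\in Z(\bar p_T,s)\big)\le e^{1/2}\,\mathbb Q\big(B,\ \beta\in Z(\bar p_T,s)+\Gamma_{\bar p_T}\Lambda\big).\tag{13}$$

*Moreover,*

$$\mathbb Q\big(B,\ \beta\in Z(\bar p_T,s)\big)\le C_0(s/\rho)^m\,\mathbb Q\big(B,\ \beta\in Z(\bar p_T,C_0\rho)\big).\tag{14}$$

For $\theta>0$ and $j\in\mathbb N$ define

$$\rho_j=\theta^{-1/2}2^{-j/4},\qquad A_j(\theta)=\{J_{2^j}\le\rho_j^{-2},\ \beta\in Z(\bar p_{2^j},\theta\rho_j)\}.$$

These events increase with $\theta$. For $\beta\in Z$ and $T=2^j$,

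$$J_T+T|\bar p_T-p(\beta)|^2<\theta\sqrt T\quad\text{implies}\quad A_j(\theta).\tag{15}$$

**Lemma 3 (Maximal Inequality).** *There is a constant $C$ with the following property. Let $\theta\le1$, and let $\mathcal W$ be an interval of integers with $\max\mathcal W-\min\mathcal W\le2\log_2(1/\theta)$ and $\rho_j\le\rho_0$ for $j\in\mathcal W$. Then*

$$\mathbb Q\Big(\bigcup_{j\in\mathcal W}A_j(\theta)\Big)\le C\theta^m.$$

The last lemma connects these events to the loss.

**Lemma 4.** *For every $\beta\in Z$, $\ \sup_T\big(J_T+T|\bar p_T-p(\beta)|^2\big)/(1+R_T)<\infty$ a.s.*

## 5. Discussion

**5.1. Interpretation of the two series.** The following description is informal. A seller whose loss at time $T$ is only $\theta\sqrt T$ cannot have varied prices much. She must have guessed the optimal price $1/\theta$ times more precisely than her data allow, in each of $m$ directions. This has probability of order $\theta^m$. She must also hold on to the guess from time $\theta^2T$ until time $T$, so each attempt occupies about $\log(1/\theta)$ epochs. This explains (9).

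A failed attempt costs about $\sqrt T/\theta$. A rate-optimal policy can therefore start an attempt only with probability of order $\theta$ per epoch. Attempts then rarely overlap, which explains (12).

**5.2. Small price perturbations at the boundary.** The bounds in [3, §5.8] rest on consistent estimates, a growth rate for the smallest eigenvalue of the design matrix, and small deviations from the certainty equivalent price. No policy with these properties can improve the exponents found there.

**Proposition 3.** *Let $\mathcal P$ be a polytope and $0<\alpha<1$. The following holds for almost every $\beta$ with $p(\beta)\in\partial\mathcal P$. If prices $p_t$ and parameters $\beta_t\to\beta$ satisfy*

$$\liminf_{T\to\infty}T^{-\alpha}\lambda_{\min}\Big(\sum_{t\le T}\mathbf p_t\mathbf p_t^\top\Big)>0,\qquad|p_t-p(\beta_t)|^2=O(t^{\alpha-1}),$$

*then $\liminf_TR_T/T^{(1+\alpha)/2}>0$.*

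The values $\alpha=2/3$ and $\alpha=1/2+2\delta$ give $T^{5/6}$ and $T^{3/4+\delta}$. The proposition also applies at vertices, where [3, §5.8] states the bound $O(T^\alpha)$. That bound is not compatible with the three properties. The policy of §3 avoids this cost by making rare large deviations instead of frequent small ones.

**5.3. Rank zero is weaker than a locally constant price.** Den Boer distinguishes two cases, according to whether $p(\cdot)$ is locally constant. For polytopes this agrees almost everywhere with the distinction between $m=0$ and $m\ge1$. For general convex sets it does not.

Take $n=2$ and identity links. Let $\chi$ be the Cantor function, and let

$$\mathcal P=\Big\{q:\ 3\le q_1\le4,\ \ 3\le q_2\le5-\int_0^{q_1-3}\chi\Big\}.$$

Write $\beta=(a,M)$, with intercepts $a$ and slope matrix $M$ near $-I$. The revenue is strongly concave, so $p(\cdot)$ is locally Lipschitz. Let $S$ be the set of parameters for which $p(\beta)$ lies on the upper boundary, $p_1(\beta)-3$ is a point of the Cantor set other than $0$ and $1$, and the price gradient $a+(M+M^\top)p(\beta)$ is nonzero. This gradient is then a positive multiple of $(\chi(p_1(\beta)-3),1)$.

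For fixed $M$, the gradient is a Lipschitz function of $a$ that maps the section of $S$ onto an open cone. Hence $S$ has positive measure. Each component of $p(\cdot)$ maps $S$ into a null set, so $Dp=0$ almost everywhere on $S$, by the coarea formula. Yet $p(\cdot)$ is not locally constant at any point of $S$, because for fixed $M$ each of these prices is optimal only on a ray of intercepts. If $\Theta$ meets $S$ in positive measure, Theorem 3(iii) gives regret $o(\sqrt T)$ on a set of positive measure where the optimal price is not locally constant.

**5.4. Limitations.** The exceptional null sets are needed: a constant price has zero loss wherever it is optimal. Sharpness is proved only at regular parameters, which need not have full measure if $\mathcal P$ is not a polytope. For expected regret we determine the power of $\log T$, but not an exact test. Finally, the pauses serve to show that the lower bounds are exact, and we do not recommend them in practice.

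## 6. Proofs

### 6.1. Proofs of §2

Let $G(q,\beta)=\nabla_\beta r(q,\beta)$. Its first row is $\lambda(q,\beta)\mathbf q^\top$, where $\lambda=q_1\dot h_1((\beta\mathbf q)_1)$ is bounded away from zero. The components of $q$ are therefore ratios of entries of $G(q,\beta)$, and

$$|q-q'|\le C|G(q,\beta)-G(q',\beta)|.\tag{16}$$

By (3), $\langle G(q',\beta),\Gamma_qu\rangle=\lambda(q',\beta)u^\top(q'-q)$. Regard $\Gamma_q$ and $\partial_qG$ as $N\times n$ matrices. Differentiating in $q'$ at $q$ gives

$$\Gamma_q^\top\,\partial_qG(q,\beta)=\lambda(q,\beta)I.\tag{17}$$

**Proof of Proposition 1.** (i) Choose $C$ such that $r(q,\cdot)+C|\cdot|^2$ is convex on $\Theta$ for every $q\in\mathcal P$. Then $r^*+C|\cdot|^2$ is convex. Whenever $q$ is optimal at $\beta'$, the matrix $G(q,\beta')+2C\beta'$ is a subgradient of this function at $\beta'$.

We use Alexandrov's theorem in the following form [15, Theorem 14.25]. At almost every $\beta$, a convex function $g$ is differentiable, and there is a symmetric $H$ such that

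$$g(\beta+\eta)=g(\beta)+\langle\nabla g(\beta),\eta\rangle+\tfrac12\langle H\eta,\eta\rangle+o(|\eta|^2),$$

and all subgradients at $\beta+\eta$ equal $\nabla g(\beta)+H\eta+o(|\eta|)$.

Let $\Theta_0$ be the set of such points for $g=r^*+C|\cdot|^2$. At $\beta\in\Theta_0$ the maximizer is unique by (16), and $\beta'\mapsto G(p(\beta'),\beta')$ has a symmetric derivative. Taking ratios of entries shows that $p(\cdot)$ is differentiable at $\beta$. Near a regular parameter, $g$ has a $C^1$ selection of subgradients and is thus $C^2$. Regular parameters therefore lie in $\Theta_0$.

(ii) Let $F'\subset F$ be faces of $\mathcal P$ with $\dim F\ge1$. Let $\nabla_Fr$ be the projection of $\nabla_qr$ onto the directions of $F$. By (17), the map $(q,\beta)\mapsto\nabla_Fr(q,\beta)$ is a submersion on $\operatorname{relint}F'\times\Theta$. Its zero set is a manifold of dimension $N+\dim F'-\dim F\le N$. Apply Sard's theorem to the projection of this manifold onto $\Theta$. It follows that for almost every $\beta$ and all pairs of faces:

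- if $F'\ne F$, then $\nabla_Fr(\cdot,\beta)$ has no zero in $\operatorname{relint}F'$;
- all critical points of the restriction of $r(\cdot,\beta)$ to $\operatorname{relint}F$ are nondegenerate.

Take such a $\beta\in\Theta_0$, with $p(\beta)\in\operatorname{relint}F'$. The linear function $q\mapsto\nabla_qr(p(\beta),\beta)^\top q$ is maximal over $\mathcal P$ on a face $F\supset F'$, and $\nabla_Fr(p(\beta),\beta)=0$. By the first property, $F=F'$. Comparing values at vertices shows that all nearby linear functions also have their maximizers in $F'$.

For $\beta'$ near $\beta$, any optimal price $p'$ is near $p(\beta)$ and maximizes $q\mapsto\nabla_qr(p',\beta')^\top q$. Hence $p'\in\operatorname{relint}F'$. If $F'$ is a vertex, we are done. Otherwise, the second property and the implicit function theorem show that $p'$ is unique and $C^1$ in $\beta'$. Its derivative is $-(\nabla_{F'}^2r)^{-1}\partial_\beta\nabla_{F'}r$, which has rank $\dim F'$ by (17). ∎

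**Proof of Lemma 1.** (i) Projection onto $\bar\Theta$ does not increase $|\beta'-\beta|$, so assume $\beta'\in\bar\Theta$. Write $p=p(\beta)$ and $p'=p(\beta')$. Optimality of $p'$ gives

$$\Delta(p',\beta)\le[r(p,\beta)-r(p',\beta)]-[r(p,\beta')-r(p',\beta')].$$

The claim follows because the mixed second derivatives of $r$ are bounded.

(ii) Fix $\beta\in\Theta_0$ with $m(\beta)=m$, and write $p=p(\beta)$. There is a $C_1$ such that, for all $q\in\mathcal P$ and $|\eta|\le1/C_1$,

$$r(q,\beta)+\langle G(q,\beta),\eta\rangle-C_1|\eta|^2\le r^*(\beta+\eta)\le r^*(\beta)+\langle G(p,\beta),\eta\rangle+C_1|\eta|^2.$$

Take $\eta=\tau(G(q,\beta)-G(p,\beta))$, with $\tau>0$ small and independent of $q$. Then $\Delta(q,\beta)\ge\frac\tau2|G(q,\beta)-G(p,\beta)|^2$. With (16), this gives (4) at $\beta$.

Both $\partial_\beta G$ and the total derivative $\partial_\beta G+\partial_qG\,Dp$ are symmetric, so $\partial_qG\,Dp$ is symmetric. By (17),

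$$\lambda\,Dp=\Gamma_p^\top\,\partial_qG\,Dp=(Dp\,\Gamma_p)^\top(\partial_qG)^\top.$$

Hence $Dp\,\Gamma_p$ has rank $m$, and it is injective on some coordinate subspace $U$ of dimension $m$. For $u\in U$ put $\xi=\beta'-\beta-\Gamma_pu$. As $\beta'\to\beta$,

$$|u|\le C|Dp\,\Gamma_pu|\le C|p(\beta')-p|+C|\xi|+o(1)|\beta'-\beta|.$$

Since $|\beta'-\beta|\le C|u|+|\xi|$, the last term can be absorbed. So there is an integer $K$ such that $\operatorname{dist}(\beta,\partial\Theta)\ge1/K$, (4) holds at $\beta$, and (5) holds whenever $|\beta'-\beta|\le1/K$. Group the parameters by $(U,K)$, and split each group into finitely many sets of diameter at most $1/K$. These sets are $m$-patches.

(iii) Near a regular parameter, $r^*$ is $C^2$ and $p(\cdot)$ is $C^1$. The subspace and the constants in (ii) can then be chosen uniformly, so small neighborhoods are $m$-patches. The constant rank theorem gives coordinates $(x,y)$ in which $p=\pi(x)$. After shrinking the cubes, the chart is bi-Lipschitz and $\pi$ is Lipschitz.

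For $x'\in X$, applying (i) to the parameter $\beta'$ with coordinates $(x',y(\beta))$ gives (6). Extend $\pi$ to $\bar X$ by continuity, and to $\mathbb R^m$ by projection onto $\bar X$. This preserves (6). ∎

### 6.2. Proofs of §3

**Proof of Proposition 2.** Put $\rho=2^{-i/4}$ and $\tilde\beta=\hat\beta_i+\rho\zeta_i$. By (7), $E_\beta|\tilde\beta-\beta|^2\le C\rho^2$.

(i) The function $p(\cdot)$ is bounded, and differentiable at $\beta$. Hence $|p(\beta')-p(\beta)|\le C|\beta'-\beta|$ for all $\beta'$. Near a regular parameter, $p(\cdot)$ is Lipschitz and the constant is uniform. Now apply Lemma 1(i).

(ii) By (7), $|\hat\beta_i-\beta|\le C\rho$ with probability at least $1/2$. The density of $\tilde\beta$ is therefore at least $c\rho^{-N}$ on the ball of radius $\rho$ around $\beta$. Use the coordinates of Lemma 1(iii). For a small constant $c'$, the set

$$\{\beta'\in V:\ |x(\beta')-x(\beta)|\le c'\theta\rho,\ |y(\beta')-y(\beta)|\le c'\rho\}$$

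lies in this ball and has volume at least $c\theta^m\rho^N$. On this set, (6) gives $\Delta(p(\beta'),\beta)\le C\theta^2\rho^2$. ∎

### 6.3. Proofs of §4.1 and §4.2

For $k\ge1$ let

$$\mathcal L_k=\{j\in\mathbb N:\ 2^{-k-1}<\varphi(2^j)\le2^{-k}\},\qquad L_k=\#\mathcal L_k.$$

These sets are consecutive finite intervals of integers, possibly empty. By Cauchy condensation, (9) converges if and only if $\sum_kL_k2^{-km}/k$ does. Likewise, (12) converges if and only if $\sum_kL_k2^{-k(m+1)}$ does.

**Proof of Theorem 1(i).** Replacing $\varphi(T)$ by $\max\{\varphi(T),T^{-1/4}/2\}$ preserves convergence and strengthens the conclusion. So assume $\varphi(T)\ge T^{-1/4}/2$. By Lemma 1(ii), it suffices to treat one $m$-patch $Z$.

Let $\beta\in Z$, and consider a path on which the conclusion of Lemma 4 holds and the limit in (10) fails. Since $R_T$ is nondecreasing and $\varphi$ is nonincreasing, $R_{2^j}/(\varphi(2^j)2^{j/2})$ is bounded along a subsequence. By Lemma 4 and (15), there is an integer $M\ge1$ such that $A_j(M\varphi(2^j))$ occurs infinitely often. By Fubini's theorem, it is enough to show that for every $M$,

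$$\mathbb Q\big(A_j(M\varphi(2^j))\text{ for infinitely many }j\big)=0.\tag{18}$$

Put $\theta=M2^{-k}$. For large $k$ we have $\theta\le1$ and $k\le2\log_2(1/\theta)$. Also $\rho_j\le\rho_0$ on $\mathcal L_k$ for large $k$, because $\rho_j^{-2}\ge2^{j/4}/2$ there. Split $\mathcal L_k$ into at most $L_k/k+1$ intervals of at most $k$ integers. Lemma 3 gives

$$\mathbb Q\Big(\bigcup_{j\in\mathcal L_k}A_j(M\varphi(2^j))\Big)\le C(L_k/k+1)M^m2^{-km}.$$

This is summable in $k$, and the Borel–Cantelli lemma gives (18). ∎

**Proof of Theorem 2(i).** Again assume $\varphi(T)\ge T^{-1/4}/2$. Take $V$ as in Lemma 1(iii), so small that $\sup_{\beta\in V}E_\beta R_T\le C\sqrt T$. Let $Z\subset V$ be a closed ball. It is an $m$-patch with the same $K$ and $U$ as $V$. Countably many such balls cover the regular parameters of rank $m$, so it suffices to prove (18) for $Z$.

Let $T=2^j$, $\rho=\rho_j$ and $s=\theta\rho$, with $\theta$ and $\rho$ small. Let $\Lambda$ consist of the points $u$ with $\rho/2\le|u|\le\rho$ in a cubic lattice of mesh $7Ks$ in $U$. Then $\#\Lambda\ge c\theta^{-m}$.

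Suppose $\beta'\in Z(\bar p_T,s)+\Gamma_{\bar p_T}u$ with $u\in\Lambda$. Then $\beta'\in V$. By (3), there is a $\beta\in Z$ with $|p(\beta)-\bar p_T|<s$ and $|\beta'-\beta-\Gamma_{p(\beta)}u|\le2s$. Inequality (5) on $V$ gives

$$\rho/2\le K(|p(\beta')-\bar p_T|+3s).$$

For $\theta\le1/(12K)$, this implies $|p(\beta')-\bar p_T|\ge\rho/(4K)$. By (4) and Jensen's inequality, the loss of the same prices under $\beta'$ is at least $cT\rho^2=c\sqrt T/\theta$. Therefore (13) and Markov's inequality give

$$\mathbb Q(A_j(\theta))\le C\theta^m\,\mathbb Q\big(\beta\in V,\ R_T\ge c\sqrt T/\theta\big)\le C\theta^{m+1}.$$

With $\theta=M\varphi(2^j)$, this applies for all large $j$ and is summable. This proves (18). ∎

**Proof of Theorems 1(ii) and 2(ii).** We select *candidate* epochs in each $\mathcal L_k$, as follows.

- For Theorem 1, take $\lfloor L_k/(8k)\rfloor$ disjoint runs of $8k$ consecutive integers in $\mathcal L_k$. The first element of each run is a candidate. Put $m'=m$.
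- For Theorem 2, every $i$ with $i,i+4k\in\mathcal L_k$ is a candidate. Put $m'=m+1$.

Discard the candidates below $i_0$, and let $c_k$ be the number that remain in $\mathcal L_k$. In both cases $\sum_kc_k2^{-km'}=\infty$. Choose integers $0\le b_k\le k/2$ that tend to infinity so slowly that

$$\sum_kc_k2^{-m'\kappa_k}=\infty,\qquad\text{where }\kappa_k=k+2b_k\le2k.\tag{19}$$

A pause at a candidate $i\in\mathcal L_k$ has length $2\kappa_k$. It ends at time $2^{i+2\kappa_k}$, and $i+2\kappa_k\in\mathcal L_k$. For Theorem 1, pause at every candidate. For Theorem 2, pause at a candidate if it is not inside an earlier pause and an independent coin with success probability $2^{-\kappa_k}$ succeeds.

*Expected loss.* Let $\beta$ be regular. By Proposition 2(i), the surveys and the epochs outside pauses contribute $O(\sqrt T)$ to $E_\beta R_T$.

In the first schedule, a pause at $i\in\mathcal L_k$ contributes at most $C2^{i/2+2\kappa_k}\le C2^{(i+8k)/2}$. The integers $i+8k$ are distinct, and none exceeds the next candidate. Summing a geometric series gives

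$$E_\beta R_{2^i}\le C2^{i/2}\quad\text{at every candidate }i.\tag{20}$$

In the second schedule, consider a period $t$ outside the surveys. A possible pause at $i\in\mathcal L_k$ adds at most $2^{-\kappa_k}\cdot C2^{-i/2}=C2^{-(i+2\kappa_k)/2}$ to its expected loss, and only if $2^{i+2\kappa_k}\ge t$. The integers $i+2\kappa_k$ are distinct, so these terms sum to at most $Ct^{-1/2}$. Thus $E_\beta R_T\le C\sqrt T$, uniformly near each regular parameter. The policy is rate-optimal, and (20) holds again.

*Successful pauses.* Let $\beta$ be regular of rank $m$. For a candidate $i\in\mathcal L_k$, let $H_i$ be the event that $R_{2^i}\le2^{b_k+i/2}$ and epoch $i$ is not inside an earlier pause. Such an earlier pause can occur only in the second schedule, and must start at one of at most $4k$ candidates in $\mathcal L_k$. By (20),

$$P_\beta(H_i^c)\le C2^{-b_k}+4k2^{-k}\to0\qquad(i\to\infty).$$

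Call $i$ *successful* if $H_i$ occurs, a pause starts at $i$, and $\Delta(q^{(i)},\beta)\le C2^{-2\kappa_k-i/2}$. This is determined by the end of epoch $i$. Put $a_i=2^{-m'\kappa_k}$. Given the demands and random draws before epoch $i$, success has probability at least $ca_i\mathbf 1_{H_i}$, by Proposition 2(ii).

By (19), $\sum_ia_i=\infty$, where sums run over candidates. Also $E_\beta\sum_{i\le l}a_i\mathbf 1_{H_i^c}=o(\sum_{i\le l}a_i)$. So $\sum_{i\le l}a_i\mathbf 1_{H_i}\ge\frac12\sum_{i\le l}a_i$ with probability tending to one, and hence $\sum_ia_i\mathbf 1_{H_i}=\infty$ a.s. By Lévy's conditional Borel–Cantelli lemma [17, §12.15], there are a.s. infinitely many successes.

At the end $T=2^{i+2\kappa_k}$ of a successful pause,

$$R_T\le(2^{b_k}+C)2^{i/2},\qquad\varphi(T)\sqrt T\ge2^{-k-1}2^{i/2+\kappa_k}=2^{2b_k-1}2^{i/2}.$$

Since $b_k\to\infty$, this proves (11). ∎

### 6.4. Proofs of §4.3

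**Proof of Theorem 3.** (i) The second statement follows from Theorem 1(i), with $\varphi(T)=(\log T)^{-1/m-\eta}$ for large $T$ and rational $\eta$, together with Fatou's lemma.

For the first, fix an $m$-patch $Z$ and $\theta\in(0,1]$. If $\beta\in Z$ and $E_\beta R_T=o(\sqrt T)$, then Lemma 4 and (15) give $P_\beta(A_j(\theta))\to1$. By Lemma 3 with $\mathcal W=\{j\}$ and Fatou's lemma, these parameters form a set of outer measure at most $C\theta^m$. Let $\theta\to0$.

(ii) We may assume $\eta<1/m$. Put $\tau=\eta/2$ and $\nu=\lceil4/\tau\rceil$, and extend $x$ to a Lipschitz map on $\mathbb R^N$. For $i\ge2$ let

$$k_i=2\sum_{l=2}^i\lceil\log_2l\rceil,\qquad g_i=2^{-k_i},\qquad T_i=\lceil i^{2/m}g_i^{-4}\rceil.$$

The policy runs in phases $i=2,3,\dots$. Phase $i$ begins with a $\nu$-fold survey of size $\lceil i^\tau g_i^{-2}\rceil$. The policy rounds $x(\hat\beta)$ to a nearest point $x'$ of $g_i\mathbb Z^m$, and charges $\pi(x')$ for $T_i$ periods.

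Let $\beta\in V$ and $\varepsilon=|x(\hat\beta)-x(\beta)|/g_i$. By (8), $P_\beta(\varepsilon>a)\le Ci^{-2}a^{-\nu}$, so

$$E_\beta[\varepsilon^2\mathbf 1_{\varepsilon>1/4}]\le Ci^{-2}.\tag{21}$$

We always have $|x'-x(\beta)|\le g_i(\varepsilon+\sqrt m)$. By (6), phase $i$ therefore has expected loss at most $Ci^2g_i^{-2}$. Since $g_i\le i^{-2}g_{i-1}$, all phases before $i$ together contribute at most $Cg_i^{-2}$.

Put $l_i=\lceil m^{-1}\log_2i\rceil$. Call $i$ *favorable* for $\beta$ if the binary digits in places $k_i+1,\dots,k_i+l_i$ vanish in the fractional part of every coordinate of $x(\beta)$. These blocks of digits are disjoint. Under Lebesgue measure on a unit cube of $\mathbb R^m$, the corresponding events are thus independent, with probabilities at least $2^{-m}/i$. By the Borel–Cantelli lemma, and because the chart is bi-Lipschitz, almost every $\beta\in V$ has infinitely many favorable $i$.

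For favorable $i$, each coordinate of $x(\beta)$ is within $g_ii^{-1/m}$ of the grid. If $i$ is large and $\varepsilon\le1/4$, rounding returns this grid point. By (6) and (21), phase $i$ then has expected loss at most

$$C\big(i^\tau g_i^{-2}+T_ig_i^2(i^{-2/m}+i^{-2})\big)\le Ci^\tau g_i^{-2}.$$

At the end $T$ of this phase, $T\ge T_i$ and $\log T=O(i\log i)$. Hence

$$\frac{(\log T)^{1/m-\eta}E_\beta R_T}{\sqrt T}\le C(i\log i)^{1/m-\eta}\,i^{\tau-1/m}\to0.$$

(iii) On $\{\beta\in\Theta_0:m(\beta)=0\}$, the functions

$$\omega_i(\beta)=\sup\Big\{\frac{|p(\beta')-p(\beta)|}{|\beta'-\beta|}:\ 0<|\beta'-\beta|<2^{-i/8}\Big\}$$

are lower semicontinuous and decrease to zero. Choose positive integers $i_1<i_2<\cdots$ such that $\{\omega_{i_l}>1/l\}$ has measure at most $2^{-l}$. Put $\theta_i=1/l$ for $i_l\le i<i_{l+1}$. Then $1/i\le\theta_i\to0$, and almost every $\beta$ of rank zero has $\omega_i(\beta)\le\theta_i$ for large $i$.

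In each sufficiently late epoch $i$, run a 6-fold survey of size $\ell=\lceil(2^i\theta_i)^{1/2}\rceil$, and then charge $p(\hat\beta)$. Distinguish whether $|\hat\beta-\beta|<2^{-i/8}$. By Lemma 1(i) and (8), the expected loss in the epoch is eventually at most

$$C\big(\ell+2^i\theta_i/\ell+2^i(\ell2^{-i/4})^{-3}\big)=O\big(2^{i/2}\theta_i^{1/2}+2^{i/4}i^{3/2}\big)=o(2^{i/2}).$$

Summing over epochs gives $E_\beta R_T=o(\sqrt T)$. ∎

### 6.5. Proofs of §4.4

**Proof of Lemma 2.** By (3), $Z(q,s)+\Gamma_qu\subset Z(q,C\rho)$ whenever $|u|\le\rho$. Choose $\rho_0$ so small that these sets lie in $\Theta$.

With respect to a measure that does not depend on $\beta$, the seed and the first $T$ demand vectors have density

$$f(\beta)=\prod_{t\le T}\prod_{k\le n}f_k\big(d_{kt};(\beta\mathbf p_t)_k\big).$$

Fix a history in $B$. This fixes the prices and $q=\bar p_T$. By (3), a shift of $\beta$ by $\pm\Gamma_qu$ changes only the factors with $k=1$, whose second arguments move by $\pm u^\top(p_t-q)$. For $\beta\in Z(q,s)$ and $|u|\le\rho$, assumption (B) therefore gives

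$$f(\beta+\Gamma_qu)\,f(\beta-\Gamma_qu)\ge e^{-|u|^2J_T}f(\beta)^2\ge e^{-1}f(\beta)^2.$$

By the arithmetic–geometric mean inequality and $\Lambda=-\Lambda$,

$$\sum_{u\in\Lambda}f(\beta+\Gamma_qu)\ge e^{-1/2}\,\#\Lambda\cdot f(\beta).\tag{22}$$

We claim that the translates $Z(q,s)+\Gamma_qu$, $u\in\Lambda$, are disjoint. Suppose that those for $u_1$ and $u_2$ meet. Then there are $\beta_1,\beta_2\in Z$, with optimal prices within $s$ of $q$, such that $|\beta_2-\beta_1-\Gamma_q(u_1-u_2)|<2s$. Replacing $\Gamma_q$ by $\Gamma_{p(\beta_1)}$ adds at most $2\rho s\le2s$. By (5), $|u_1-u_2|\le K(2s+4s)<7Ks$, so $u_1=u_2$.

Integrating (22) over $\beta\in Z(q,s)$, and then over the histories in $B$, gives (13).

For (14), let $\Lambda$ consist of the points of norm at most $\rho$ in a cubic lattice of mesh $7Ks$ in $U$. This set contains $0$ and has at least $c(\rho/s)^m$ points. Combine (13) with the inclusion at the start of the proof. ∎

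**Proof of Lemma 3.** Write $\bar q_j=\bar p_{2^j}$ and $B_j=\{J_{2^j}\le\rho_j^{-2}\}$. Let $B_i'$ be the event that $i$ is the first index in $\mathcal W$ for which $B_i$ occurs. The events $B_i'\in\mathcal F_{2^i}$ are disjoint, and $A_j(\theta)\subset\bigcup_{i\le j}B_i'$.

Fix $i\le j$ in $\mathcal W$. Apply (14) at time $2^j$, with $B=B_i'\cap B_j$, $\rho=\rho_j$ and $s=\theta\rho_j$. This gives

$$\mathbb Q(B_i'\cap A_j(\theta))\le C_0\theta^m\,\mathbb Q\big(B_i'\cap B_j,\ \beta\in Z(\bar q_j,C_0\rho_j)\big).\tag{23}$$

On $B_j$, the average price has barely moved since time $2^i$. Indeed, since $w\ge1$ and $2^{j-i}\le\theta^{-2}$,

$$|\bar q_i-\bar q_j|^2\le2^{-i}\sum_{t\le2^i}|p_t-\bar q_j|^2\le2^{-i}\rho_j^{-2}=\theta^22^{j-i}\rho_j^2\le\rho_j^2.$$

The event on the right of (23) is therefore contained in

$$B_i'\cap\{\beta\in Z(\bar q_i,(C_0+1)\rho_j)\}.$$

This event involves only $\beta$ and the history up to time $2^i$. Its measure is at most $C(\rho_j/\rho_i)^m\mathbb Q(B_i')$. If $(C_0+1)\rho_j\le\rho_i$, this follows from (14) at time $2^i$. Otherwise it holds trivially with $C=(C_0+1)^m$.

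Since $\rho_j/\rho_i=2^{-(j-i)/4}$, we obtain

$$\mathbb Q\Big(\bigcup_{j\in\mathcal W}A_j(\theta)\Big)\le C\theta^m\sum_{i\in\mathcal W}\mathbb Q(B_i')\sum_{j\ge i}2^{-m(j-i)/4}\le C\theta^m\operatorname{vol}(\Theta).\qquad∎$$

**Proof of Lemma 4.** Write $w_t=w(d_{1t})$, and let $a_t\ge0$ be bounded and predictable. By (B), the martingale $\sum_{t\le T}a_t(w_t-E_\beta[w_t\mid\mathcal F_{t-1}])$ has predictable variation at most $C\sum_{t\le T}a_t$. A square-integrable martingale converges a.s. where its predictable variation stays bounded, and is of smaller order than that variation elsewhere [17, §§12.13–12.14]. Hence

$$\sum_{t\le T}w_ta_t=O\Big(1+\sum_{t\le T}a_t\Big)\quad\text{a.s.}$$

Use this with $a_t=|p_t-p(\beta)|^2$ and with $a_t=1$ in the inequality

$$J_T\le2\sum_{t\le T}w_t|p_t-p(\beta)|^2+2|\bar p_T-p(\beta)|^2\sum_{t\le T}w_t.$$

The lemma follows, because (4) gives $T|\bar p_T-p(\beta)|^2\le\sum_{t\le T}|p_t-p(\beta)|^2\le KR_T$. ∎

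### 6.6. Proofs of §5

**Proof of Proposition 3.** Take $\beta$ and the face $F'$ as in the proof of Proposition 1(ii). The affine function

$$\psi(q)=\nabla_qr(p(\beta),\beta)^\top(p(\beta)-q)$$

is nonnegative on $\mathcal P$ and vanishes there exactly on $F'$. Since $F'\ne\mathcal P$, we have $\psi(q)=v^\top\mathbf q$ with $v\neq0$. Taylor's theorem and (4) give

$$\psi(q)\le\Delta(q,\beta)+C|q-p(\beta)|^2\le C\Delta(q,\beta).$$

For large $t$ we have $p(\beta_t)\in F'$, so $\psi(p_t)^2\le Ct^{\alpha-1}$ for all $t$. The eigenvalue condition gives $\sum_{t\le T}\psi(p_t)^2\ge cT^\alpha$ for large $T$. For a small constant $\tau>0$, the terms with $t\le\tau T$ contribute at most half of this lower bound. Each remaining term has $\psi(p_t)\le CT^{(\alpha-1)/2}$. Therefore, for large $T$,

$$R_T\ge c\sum_{\tau T<t\le T}\psi(p_t)\ge cT^{(1-\alpha)/2}\sum_{\tau T<t\le T}\psi(p_t)^2\ge cT^{(1+\alpha)/2}.\qquad∎$$
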